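# Online Spectral Approximation with Increasing Weights in Random Order Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gohda and Kakimura showed that maintaining a $(1\pm\epsilon)$-spectral approximation of $n$ randomly ordered rows in $\mathbb R^d$ takes $\Theta(d\epsilon^{-2}\log n)$ online selections, even for unweighted multigraphs. In their model, both the choice of a row and its weight are final. We ask which of these two commitments causes the factor $\log n$. For unweighted multigraphs, it is the second. If the weight of a selected edge may later be increased, then $\mathrm O(d\epsilon^{-2})$ irrevocable selections suffice in expectation to sparsify every prefix of a stream of unknown length. This matches the offline bound for a single graph. More generally, $\mathrm O(r\epsilon^{-2}\log 2\kappa)$ rows suffice for a matrix of rank $r$ and circuit imbalance $\kappa$. We also show that the random order is necessary, and that the dependence on $\kappa$ is optimal for fixed $\epsilon$.

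## 1 Introduction

A *$(1\pm\epsilon)$-spectral approximation* of $A\in\mathbb R^{n\times d}$ is a matrix $\widetilde A$ with
$$(1-\epsilon)A^\top A\preceq\widetilde A^\top\widetilde A\preceq(1+\epsilon)A^\top A .$$
We require $\widetilde A^\top\widetilde A=\sum_i w_ia_ia_i^\top$, where the $a_i$ are the rows of $A$ and the $w_i\ge0$ are *weights*. For the incidence matrix of a graph, this is the spectral sparsifier of Spielman and Teng [ST04]. Offline, $\mathrm O(d\epsilon^{-2})$ nonzero weights suffice, and this is optimal for the complete graph when $\epsilon^2d$ is large [BSS12].

### 1.1 Our Results

In the online setting of Cohen, Musco and Pachocki [CMP16], a row can be selected only when it arrives, and its weight is fixed at that moment. Gohda and Kakimura [GK19] proved that in random order, keeping an approximation of every prefix $A_i$ takes $\Theta(d\epsilon^{-2}\log n)$ rows.

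Their hard instance consists of many copies of each edge of a complete graph. Whenever the stream doubles in length, the algorithm must add a new sparsifier of the complete graph, although it already owns one. Doubling the existing weights would defeat this instance. On a general graph, however, different parts become predictable at different times, and an early sample misrepresents some of them. We ask whether reweighting removes the factor $\log n$ in general.

**Online random order setting with increasing weights.** We relax the model in one respect: the weight of a selected row may be increased at any later time. As before, a selected row is never removed, a rejected row can never be selected, and $n$ is unknown.

The *circuit imbalance* of a family of rows (see [ENV22]) is the least $\kappa\ge1$ such that, whenever a row is a linear combination of linearly independent rows, all coefficients have absolute value at most $\kappa$.

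**Theorem 1.1.** *There is an online algorithm with increasing weights that, given $\epsilon\in(0,1)$ and $\kappa\ge1$, has the following properties.*

1. *For every stream and every outcome of its random choices, it holds a $(1\pm\epsilon)$-spectral approximation of $A_i$ after each row $i$.*
2. *If the rows have rank $r$ and circuit imbalance at most $\kappa$, and arrive in uniformly random order, then it selects $\mathrm O(r\epsilon^{-2}\log2\kappa)$ rows in total in expectation.*

Totally unimodular matrices have $\kappa=1$. In a weighted graph, the coefficients come from paths in forests, so $\kappa\le\sqrt{w_{\max}/w_{\min}}$.

**Corollary 1.2.** *For a multigraph on $d$ vertices in random order, $\mathrm O(d\epsilon^{-2}\log(2w_{\max}/w_{\min}))$ edges suffice in expectation. In the unweighted case, $\mathrm O(d\epsilon^{-2})$ edges suffice.*

To our knowledge, it was not known that $\mathrm O(d\epsilon^{-2})$ edges can serve all prefixes, even for simple graphs and even if the edges are chosen offline.

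The algorithm gives each row a *class*, which records when the stream first spans it twice, and a *generation*, which counts how often the elapsed time has doubled since then. Generation $k+1$ resembles generation $k$ with twice as many rows. We run one barrier sampler per generation and let the samplers share their samples. A new row is needed mainly where a sampler asks for a higher sampling rate than all its predecessors.

The main step is a stability inequality for these samplers (Lemma 4.3). The log-determinant divergence between two barriers dissipates at a rate proportional to the squared Hellinger distance between their sampling rates. The fluctuations that drive the barriers apart decay geometrically in $k$. No matrix Chernoff bound is used, so no factor $\log d$ appears.

**Lower bounds.** Say that an edge set $F$ *covers* a stream if every prefix has a $(1\pm\epsilon)$-sparsifier that uses only its edges in $F$. Here $F$ may be chosen offline, and the weights may differ arbitrarily between prefixes.

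**Theorem 1.3.** *Let $\epsilon\le1/2$ and $\epsilon^2d\ge4$.*

1. *Some unweighted simple graph on $d$ vertices has an edge order for which every cover has $\Omega(d\epsilon^{-2}\log(\epsilon^2d))$ edges.*
2. *For every $W\ge1$, there is a multigraph on $d$ vertices with $w_{\max}/w_{\min}\le W$ whose smallest cover in random order has expected size*
$$\Omega\left(d\epsilon^{-2}\min\left\{\epsilon^2d,\ 1+\frac{\log W}{\log(1/\epsilon)}\right\}\right).$$

In this range, Corollary 1.2 is therefore optimal for unweighted graphs. It is also optimal for fixed $\epsilon$ and $\log W=\mathrm O(d)$. A gap of at most $\log(1/\epsilon)$ remains for small $\epsilon$ and $\log W=\mathrm O(\epsilon^2d)$. We bound only the number of selected rows, and make no claim of small working memory.

### 1.2 Related work

The online barrier sampler is due to [CMP16], following [BSS12, LS15]. It was extended to singular matrices in [GK19]. Lemma 2.1 below is a second-moment version of their supermartingale argument. Later work treats sliding windows [BDM+20], integer matrices [WY22] and adaptive streams [GKP+26]. These bounds all contain a logarithm of the length or of a condition number.

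Streaming sparsifiers [KPPS17, CWXZ25] may discard and reweight edges. Their guarantees concern the edges held at one time, whereas we count all edges ever held. Dong and Yoshida [DY23] use average sensitivity to limit how often a coreset changes in random order. Their bounds sum a harmonic series and so also contain $\log n$.

We borrow several tools. Our classes play the role of the edge strengths of [BK96], and the first rows are packed into independent sets as in [NI92]. Lemma 3.2 uses the leave-one-out argument familiar from [CLM+15]. The divergence we use is the S-divergence studied in [Sra16].

### 1.3 Organization

Section 2 collects facts on barriers, determinants and spans. Section 3 defines classes and generations and bounds their leverage scores. Section 4 gives the algorithm and proves Theorem 1.1. Section 5 proves Theorem 1.3.

## 2 Preliminaries

We ignore zero rows, and we treat equal vectors at different positions as different rows. For a family $S$ of rows, let $G(S)=\sum_{a\in S}aa^\top$. We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$, and $x_+=\max\{x,0\}$.

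### 2.1 Relative Leverage Scores and Barriers

For $M\succeq0$ and $a\in\operatorname{Im}M$, put $\ell(a,M)=a^\top M^\dagger a$, where $M^\dagger$ is the pseudo-inverse. Since $1/\ell(a,M)=\min\{x^\top Mx:a^\top x=1\}$, the function $1/\ell$ is concave and nondecreasing in $M$. Hence $\ell$ is convex and nonincreasing. For $\omega>0$, the Sherman–Morrison formula on $\operatorname{Im}M$ gives
$$\omega\,\ell(a,M+\omega aa^\top)=\frac{\omega\ell(a,M)}{1+\omega\ell(a,M)}\le\log(1+\omega\ell(a,M)).\tag{1}$$
For $\omega=1$, the left side is the relative leverage score of [GK19].

A *barrier step* replaces $U\succeq0$ by $U+zaa^\top$, where $a\in\operatorname{Im}U$ and $z$ is random. Conditionally on the past, it must satisfy, for some $s\ge\ell(a,U)$,
$$s|z|\le1/2,\qquad 4s\,\mathbb Ez^2\le\mathbb Ez.$$

**Lemma 2.1.** *Starting from $U=0$, perform a finite sequence of barrier steps and additions of deterministic PSD matrices. Let $\Gamma$ be the sum of these additions. Then the final $U$ is PSD with image $\operatorname{Im}\Gamma$, and $\mathbb E\,\ell(v,U)^2\le\ell(v,\Gamma)^2$ for all $v\in\operatorname{Im}\Gamma$.*

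*Proof.* A barrier step produces a matrix between $U/2$ and $3U/2$, which gives the first claim.

Let $M$ be the current $U$ plus all additions not yet made. Initially $M=\Gamma$, and only barrier steps change $M$. Such a step multiplies $\ell(v,M)$ by $1-\alpha\zeta$, where
$$\zeta=\frac z{1+z\ell(a,M)},\qquad 0\le\alpha=\frac{(v^\top M^\dagger a)^2}{\ell(v,M)}\le\ell(a,M)\le s.$$
We have $\zeta\ge z-2sz^2$ and $\zeta^2\le4z^2$. Thus $(1-\alpha\zeta)^2\le1-2\alpha(z-4sz^2)$, and $\ell(v,M)^2$ is a supermartingale. ∎

Let $\operatorname{Det}$ denote the product of the nonzero eigenvalues. For PSD matrices with the same image, define
$$\delta(U,U')=2\log\operatorname{Det}\frac{U+U'}2-\log\operatorname{Det}U-\log\operatorname{Det}U'.$$
This is nonnegative by concavity, and invariant under a change of basis. For $a$ in the common image, put $q=\ell(a,U)$, $q'=\ell(a,U')$ and $m=\ell(a,(U+U')/2)$. Concavity of $1/\ell$ gives $m\le2qq'/(q+q')$, so
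$$J:=q+q'-2m\ge\frac{(q-q')^2}{q+q'}.\tag{2}$$
Adding $zaa^\top$ to $U$ and $z'aa^\top$ to $U'$ changes $\delta$ by
$$2\log\Big(1+m\frac{z+z'}2\Big)-\log(1+qz)-\log(1+q'z').\tag{3}$$
The derivative at zero along $z=z'$ is $-J\le0$. Hence adding a common PSD matrix supported on the image does not increase $\delta$.

### 2.2 Circuit Imbalance

The parameter $\kappa$ enters the analysis through the following lemma.

**Lemma 2.2.** *Let $b_1,\dots,b_m$ be independent rows with weights $\beta_l>0$. Let $a_1,\dots,a_q$ be rows with weights $\omega_i>0$ and $a_i\in\operatorname{span}(b_1,\dots,b_{m_i})$, where $m_1\le\dots\le m_q$. Put $M_i=\sum_{l\le m_i}\beta_lb_lb_l^\top+\sum_{j<i}\omega_ja_ja_j^\top$. Then for every $\lambda>0$,*
$$\sum_i\log(1+\omega_i\ell(a_i,M_i))\le\sum_l\log(1+\lambda/\beta_l)+\sum_i\log(1+\kappa^2\omega_i/\lambda).$$

*Proof.* Use the $b_l$ as coordinates, and let $C$ be the coefficient matrix of the $a_i$. Pivoting on an entry of $C$ exchanges some $b_l$ for some $a_i$, and the new entries are coefficients in the new basis. So all pivots have absolute value at most $\kappa$, and every minor of order $j$ has absolute value at most $\kappa^j$.

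Adding the terms with $l>m_i$ to $M_i$ does not change $\ell(a_i,M_i)$, because they form a separate diagonal block. The left side therefore telescopes. By the Cauchy–Binet formula, it equals
$$\log\sum_{|I|=|L|}\det(C_{I,L})^2\prod_{i\in I}\omega_i\prod_{l\in L}\beta_l^{-1}.$$
Each summand is at most $\prod_{i\in I}(\kappa^2\omega_i/\lambda)\prod_{l\in L}(\lambda/\beta_l)$. Now sum over all $I$ and $L$. ∎

### 2.3 Cores

A family $P$ of rows *doubly spans* a subspace $V$ if two disjoint subfamilies each have span $V$. We use the following observation.

$(*)$ If $P$ doubly spans $V\subseteq V'$, and two disjoint subfamilies of $P\cap V'$ each span $V'$ modulo $V$, then $P$ doubly spans $V'$.

Indeed, the latter subfamilies may be taken outside $V$. It follows that a sum of doubly spanned subspaces is doubly spanned. We call the largest such subspace the *core* of $P$. The core is monotone in $P$. By $(*)$, it does not change when we add vectors that lie in it.

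**Lemma 2.3.** *In any sequence of rows of rank at most $r$, at most $2r$ rows lie outside the core of their predecessors.*

*Proof.* Otherwise, these rows contain a minimal family $Y$ with $|Y|>2\operatorname{rank}Y$. Let $a$ be its last row. By the matroid partition theorem [Edm65], a family splits into two independent sets if each subfamily has size at most twice its rank. So $Y\setminus\{a\}$ splits in this way. Its size is at least $2\operatorname{rank}Y$, so both parts span $\operatorname{span}Y$. Then $a$ lies in the core of its predecessors, a contradiction. ∎

## 3 Classes and generations in the online random order setting

### 3.1 Definitions

The algorithm assigns the rows times $t_1<t_2<\cdots$ with independent exponential gaps of mean one. It also colors each row red or blue by a fair coin. In the analysis, we condition on $T=t_{n+1}$. In random order, the times $t(a)$ are then independent and uniform on $[0,T]$.

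We use the blue rows to guide the approximation of the red rows. A second copy of the algorithm, with the colors exchanged, handles the blue rows.

Let $V(t)$ be the core of the blue rows that arrive before time $t$. For each $c\in\mathbb Z$ with $2^c\le T$, put $V_c=V(2^c)$. The *class*, *generation* and *base time* of a row are
$$c(a)=\min\{c:a\in V_c\},\qquad g(a)=\lfloor\log_2t(a)\rfloor-c(a),\qquad\sigma(a)=2^{-g(a)}t(a).$$
Thus $\sigma(a)\in[2^{c(a)},2^{c(a)+1})$. A row in no $V_c$ has generation $-\infty$ and no base time. When a row arrives, we can either compute its generation or see that it is negative.

Let $B_c$ be a basis of $V_c$ modulo $V_{c-1}$, chosen greedily in order of arrival from the blue rows of class $c$ that arrive before $2^c$. Let $k_0\ge1$ be the least integer with $2^{k_0}\ge\kappa^8\epsilon^{-2}$. For $k\ge k_0$ and $2^{c+k}\le T$, let $S_{k,c}$ be the set of blue rows of class $c$ that arrive in $[2^{c+k-1},2^{c+k})$. Put $S_k=\bigcup_cS_{k,c}$ and
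$$\Gamma_{k,c}=\sum_{c'\le c}\big(G(S_{k,c'})+2^{-k}G(B_{c'})\big).$$
This matrix has image $V_c$. It will supply the error allowance for generation $k$.

**Lemma 3.1.** *Condition on the colors, and on the set of blue rows of negative generation together with their times. This determines all $V_c$ and $B_c$. The times of the other blue rows are independent, and $t(a)$ is uniform on $[2^{c(a)},T]$.*

*Proof.* A blue row with $t(a)\ge2^{c(a)}$ lies in the current core when it arrives. Deleting or inserting such a row changes no $V(t)$ and no $B_c$. Hence the conditioning restricts each remaining time exactly by $t(a)\ge2^{c(a)}$. ∎

Let $m_c$ be the number of blue rows that arrive before $2^c$ and lie outside $V_{c-1}$.

**Lemma 3.2.** *For $k\ge0$, the expected number of rows of generation less than $k$ is at most $2^{k+3}r$. Moreover, $\sum_c\mathbb Em_c\le8r$.*

*Proof.* Let $V^a(t)$ be $V(t)$ computed without $a$. The function $\gamma(t)=T^{-1}\sum_a\mathbb P[a\notin V^a(t)]$ is nonincreasing. Lemma 2.3, applied to the blue rows, gives $\frac12\int_0^T\gamma\le2r$.

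A row with $g(a)<k$ lies outside $V(t(a)/2^{k+1})$. The expected number of such rows is at most $\int_0^T\gamma(t/2^{k+1})\,dt\le2^{k+3}r$. Finally,
$$\mathbb Em_c\le2^{c-1}\gamma(2^{c-1})\le2\int_{2^{c-2}}^{2^{c-1}}\gamma,$$
and we sum over $c$. ∎

### 3.2 Leverage scores within a generation

We first show that later rows of a class nearly span that class. This is the reason for using cores: the ordinary span of a few generic rows contains no later row at all.

**Lemma 3.3.** *Fix $c$ and an interval $I\subseteq[2^c,T]$. Let $X$ be the codimension in $V_c$ of the space spanned by $V_{c-1}$ and the blue rows of class $c$ that arrive in $I$. Then $\mathbb EX\lesssim\sqrt{2^c/|I|}\ \mathbb Em_c$.*

*Proof.* Put $\nu=2^c/|I|$. Condition on the set $R$ of blue rows arriving in $[0,2^c)\cup I$. A *configuration* assigns each row of $R$ to $[0,2^{c-1})$, $[2^{c-1},2^c)$ or $I$. Let $P$ be the set assigned to the first two intervals. The assignments are independent, and the odds of $P$ against $I$ are $\nu$. For every pair of subspaces $V'\subseteq V$, fix a maximal subfamily $\mathcal B(V',V)$ of $R\cap V$ that is independent modulo $V'$.

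Take a configuration with $m_c=l$ and $\lceil X/2\rceil=x\ge1$. The family $\mathcal B=\mathcal B(V_{c-1},V_c)$ is a basis of $V_c$ modulo $V_{c-1}$, so $|\mathcal B\cap P|\ge X$. The set $P$ contains two disjoint such bases $C_1,C_2$. In particular, $x\le|\mathcal B|\le l/2$. After possibly exchanging $C_1$ and $C_2$, we can choose a set $Z'\subseteq(\mathcal B\cap P)\setminus C_1$ of size $x$.

Move $Z'$ to $I$. These rows lie outside $V_{c-1}$, so the new configuration has the same $V_{c-1}$, and it has $m_c=l-x$.

We count the ways to undo this move. There is a set $Z\subseteq C_1$ of size $x$ such that $(C_2\setminus Z')\cup Z$ spans $V_c$ modulo $V_{c-1}$. Consider $P\setminus Z'$ with a second copy of each row of $Z$. By $(*)$, it doubly spans the original $V_c$. Its core is no larger, since adding those copies to $P$ does not change the core of $P$.

So the new configuration and $Z$ determine the original $V_c$, and hence $\mathcal B$. There are at most $\binom lx$ choices for $Z$, and then at most $\binom lx$ for $Z'$. Therefore
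$$\mathbb P\big[\lceil X/2\rceil=x,\ m_c=l\big]\le\Big(\frac{e\sqrt\nu\,l}x\Big)^{2x}\,\mathbb P[m_c=l-x].$$
The terms with $x\le2e\sqrt\nu\,l$ contribute at most $2e\sqrt\nu\,\mathbb Em_c$ to $\mathbb E\lceil X/2\rceil$. For the other terms,
$$x\big(e\sqrt\nu\,l/x\big)^{2x}\le e\sqrt\nu\,l\,2^{1-2x}\le2e\sqrt\nu\,(l-x)\,2^{1-2x}.$$
Summing over $l$ and $x$ proves the lemma. ∎

The rows appearing in the matrices $\Gamma_{k,c}$ have weight $\omega(a)=1$ if $a\in S_k$, and $\omega(a)=2^{-k}$ if $a$ belongs to some $B_c$. We call the latter *basis rows*. For both kinds, put $\tau_k(a)=\omega(a)\ell(a,\Gamma_{k,c(a)})$. For $a\in S_k$, also put
$$\rho_k(a)=\ell(a,\Gamma_{k,c(a)}-aa^\top),\qquad\text{so that}\qquad\tau_k(a)=\frac{\rho_k(a)}{1+\rho_k(a)}.$$

**Lemma 3.4.** *For every $k\ge k_0$:*

1. $\mathbb E\sum_{a\in S_k}\min\{\rho_k(a),1\}\lesssim r\log2\kappa$.
2. $\mathbb E\sum_{a\in S_k}\min\{\rho_k(a),\epsilon^2\}^2\lesssim r\epsilon^22^{-(k-k_0)/7}$.
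3. $\Psi_k:=\mathbb E\big[\sum_{a\in S_k}\log(1+\rho_k(a)^2)+\sum_{\text{basis rows }b}\tau_k(b)\big]\lesssim rk2^{-k/14}$.

*Proof.* We first show that for $\lambda>0$ and $1\le N\le2^k$,
$$\mathbb E\sum_a\Big(\tau_k(a)-\frac{2\kappa^2\omega(a)}\lambda\Big)_+\lesssim r\Big(\log(1+\lambda/N)+\sqrt{N2^{-k}}+k2^{-k/2}\Big),\tag{4}$$
where the sum includes both kinds of rows.

Condition as in Lemma 3.1, and also on the sets $S_{k,c}$. This fixes all $\tau_k(a)$. The *marks* $u(a)=t(a)/2^{c(a)+k-1}-1$ of the rows in $S_k$ remain independent and uniform on $[0,1]$.

For each $c$, build a basis of $V_c$ modulo $V_{c-1}$ greedily from $S_{k,c}$ in order of marks, and complete it from $B_c$. Give a chosen row the weight $\beta=N/(1+Nu)^2$ if it has mark $u$, and $\beta=2^{-k}$ if it comes from $B_c$. Let $P_c$ be the weighted sum of $bb^\top$ over the chosen rows of classes at most $c$. Since $\int_0^1N(1+Nu)^{-2}du\le1$, averaging over the marks gives $\mathbb E_uP_c\preceq\Gamma_{k,c}$.

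Let $Q$ be the set of rows with a positive term in (4), ordered by class. Let $Q_{\le a}$ be the $\omega$-weighted sum of their outer products, up to and including $a$. Then $\Gamma_{k,c(a)}\succeq\frac12\mathbb E_u(P_{c(a)}+Q_{\le a})$. Convexity of $\ell$, inequality (1) and Lemma 2.2 give
$$\sum_{a\in Q}\tau_k(a)\le2\,\mathbb E_u\sum_b\log(1+\lambda/\beta_b)+\sum_{a\in Q}\frac{2\kappa^2\omega(a)}\lambda .$$
As $\beta_b\le N$, we have $\log(1+\lambda/\beta_b)\le\log(1+\lambda/N)+\log(N/\beta_b)$. Let $X(u)$ count the chosen rows that have mark above $u$ or come from some $B_c$. Then
$$\sum_b\log(N/\beta_b)\le\int_0^1\frac{2N\,X(u)}{1+Nu}\,du+X(1)\log(2^kN).$$
Unconditionally, Lemmas 3.2 and 3.3 give $\mathbb EX(u)\lesssim r(2^ku)^{-1/2}$. Integrating proves (4).

For $\theta\le1$, we have $\min\{\rho_k,\theta\}\le2\min\{\tau_k,\theta\}$. Also, $\mathbb E|S_k|\lesssim2^kr$ by Lemma 3.2. Part 1 now follows from (4) with $\lambda=\kappa^22^k$ and $N=2^k$.

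For $1\le L\le2^k$, taking $\lambda=2^k/L$ and $N=2^kL^{-2/3}$ gives
$$\mathbb E\sum_a\big(\tau_k(a)-2\kappa^2L2^{-k}\omega(a)\big)_+\lesssim rL^{-1/3}.\tag{5}$$
Let $\theta\in\{\epsilon^2,1\}$ and $L=(\theta2^k/\kappa^4)^{3/7}$. We use $\min\{\tau,\theta\}^2\le2x^2+2\theta(\tau-x)_+$ with $x=2\kappa^2L2^{-k}$, and obtain
$$\mathbb E\sum_{a\in S_k}\min\{\rho_k(a),\theta\}^2\lesssim r\big(\kappa^4L^22^{-k}+\theta L^{-1/3}\big)\lesssim r\theta\Big(\frac{\kappa^4}{\theta2^k}\Big)^{1/7}.\tag{6}$$
The case $\theta=\epsilon^2$ gives part 2.

For $\theta=1$, the bound (6) is $\mathrm O(r2^{-k/14})$, because $\kappa^4\le2^{k/2}$. This bounds the contribution to $\Psi_k$ of the rows with $\rho_k\le1$. It also bounds the expected size of $Q'=\{a\in S_k:\rho_k(a)>1\}$. Apply Lemma 2.2 to $Q'$, ordered by class, using the basis rows with $\beta=2^{-k}$ and $\lambda=4^{-k}$. This gives
$$\sum_{a\in Q'}\log(1+\rho_k(a)^2)\le2\sum_{a\in Q'}\log(1+\rho_k(a))\lesssim r2^{-k}+k|Q'|.$$
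Finally, by (5) with $L=2^k$, the basis rows contribute $\mathrm O(r2^{-k/3}+r\kappa^22^{-k})$. This proves part 3. ∎

## 4 $(1\pm\epsilon)$-spectral approximation with increasing weights

### 4.1 Algorithm

Let $\eta\le1/24$ be a positive absolute constant, to be fixed in Lemma 4.3. A red row is *early* if $g(a)<k_0$. Algorithm 1 handles the early rows, essentially by the sampler of [CMP16].

> **Algorithm 1: EarlySampling.** Keep $\lceil\epsilon^{-2}\rceil$ independent sets, initially empty, and matrices $U^+=U^-=0$. When an early row $a$ arrives:
>
> 1. Add $\epsilon aa^\top$ to $U^+$ and $U^-$.
> 2. If $a$ lies outside the span of some independent set, insert it into one such set, select it with weight 1, and stop.
> 3. Put $\pi=\min\{(\ell(a,U^+)+\ell(a,U^-))/(\eta\epsilon),\,1\}$. If $\pi=1$, select $a$ with weight 1, and stop.
> 4. With probability $\pi$, select $a$ with weight $w=1/\pi$. Otherwise put $w=0$. Add $(\epsilon\pm(1-w))aa^\top$ to $U^\pm$.

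In parallel, we run Algorithm 2 for every $k\ge k_0$, and call this run *process $k$*. The processes share a *level* $y(a)$ for each red row, initially $\infty$.

> **Algorithm 2: SharedSampling$(k)$.** Start with $U_k^+=U_k^-=0$.
>
> *Opening of class $c$, at time $2^{c+k}$.* Add $\epsilon2^{-k}\big(G(S_{k,c})+2^{-k}G(B_c)\big)$ to $U_k^+$ and $U_k^-$.
>
> *Visit to a red row $a$, at time $2^k\sigma(a)$.*
>
> 1. Compute the *rate*
> $$h_k(a)=\min\Big\{\frac{\ell(a,U_k^+)+\ell(a,U_k^-)}{\eta\epsilon},\ 2^k\Big\}.$$
> Put $H_k(a)=\max_{k_0\le j\le k}h_j(a)$, with $H_{k_0-1}(a)=0$.
> 2. If $g(a)=k$, draw $u$ uniformly from $[0,2^k]$. If moreover $H_{k-1}(a)<u\le H_k(a)$, select $a$ and set $y(a)=u$.
> 3. If $h_k(a)=2^k$, call the visit *saturated*. In this case, select $a$ with weight 1 if $g(a)=k$, and leave $U_k^\pm$ unchanged.
> 4. If the visit is not saturated, put
> $$\xi=2^{-k}\mathbf 1[g(a)=k],\qquad w=\frac2{h_k(a)}\Big(1-\frac{y(a)}{h_k(a)}\Big)_+.$$
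> Increase the weight of $a$ by $2^kw$, and add $(\epsilon\xi\pm(\xi-w))aa^\top$ to $U_k^\pm$.

This is a valid online algorithm. Process $k$ visits a row of generation $k$ exactly when it arrives, and only then selects it. Weights increase only on selected rows. A visit with $g(a)>k$ concerns a row that has not yet arrived, but it changes nothing and can be skipped. When that row arrives, its earlier rates are computed from the recorded history of the matrices $U_j^\pm$. Only finitely many processes have acted by any given time, since $V_c=\{0\}$ for $2^c\le t_1$.

### 4.2 Analysis

For the analysis, we let the processes run until time $T$. This selects no further rows.

#### 4.2.1 Spectral approximation

**Lemma 4.1.** *At all times, the two copies of the algorithm together hold a $(1\pm3\epsilon)$-spectral approximation of the rows seen so far.*

*Proof.* The coefficients in step 4 have absolute value at most $2/\pi$ in Algorithm 1, and at most $2/h_k(a)$ in Algorithm 2. Hence $|z|\,\ell(a,U)\le2\eta\epsilon\le1/2$ in each such update $U+zaa^\top$. All matrices therefore remain PSD, and $U_k^\pm$ has image $V_c$ when rows of class $c$ are visited.

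Let $D_k$ and $W_k$ be the sums of $2^k\xi aa^\top$ and $2^kwaa^\top$ over the unsaturated visits so far. If $c$ is the last class opened, then
$$2^kU_k^\pm=\epsilon\Gamma_{k,c}+\epsilon D_k\pm(D_k-W_k)\succeq0.$$
The other rows of generation $k$ are represented exactly. In the same way, Algorithm 1 has error at most $2\epsilon\,G(\text{early rows})$.

The sets $S_{k,c}$ and $B_c$ are pairwise disjoint, and $\sum_{k\ge1}2^{-k}=1$. So the current matrices $\Gamma_{k,c}$, summed over $k$, are at most $G(\text{blue rows so far})$. The error for the red rows is thus at most $\epsilon G(\text{blue})+2\epsilon G(\text{red})$ in both directions. Add the same bound with the colors exchanged. ∎

#### 4.2.2 Stability of the rates

Condition on the colors, the blue times and the red base times. The generations of the red rows that have base times are then independent. There are numbers $p(a)$ such that
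$$\mathbb P[g(a)=k]=2^kp(a)\qquad\text{whenever }2^k\sigma(a)\le T.$$

We reveal the generations and the draws $u$ in order of *base time*. Just before $a$ is revealed, all its rates $h_k(a)$ are determined. Step 2 gives $y(a)$ the density $2^kp(a)\cdot2^{-k}=p(a)$ on each interval $(H_{k-1}(a),H_k(a)]$. So $y(a)$ has constant density $p(a)$ on $(0,\max_kh_k(a)]$.

In step 4 we may use the final value of $y(a)$, because a level assigned by a later process exceeds $h_k(a)$. Consider an unsaturated visit, and write $h=h_k(a)$, $p=p(a)$ and $z=\epsilon\xi\pm(\xi-w)$. We have $\mathbb E\xi=\mathbb Ew=p$, $\mathbb E\xi^2=2^{-k}p$ and $\mathbb Ew^2=4p/(3h)$. Since $z^2\le4\xi^2+w^2$,
$$\mathbb Ez=\epsilon p,\qquad|z|\le2/h,\qquad\mathbb Ez^2\le6p/h.\tag{7}$$
Thus the update is a barrier step with $s=\eta\epsilon h$. Lemma 2.1 applies to $U_k^\pm$ with $\Gamma=\epsilon2^{-k}\Gamma_{k,c}$.

Below, $\sum^{(k)}$ denotes the sum over the red rows with $2^k\sigma(a)\le T$.

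**Lemma 4.2.** *For $k\ge k_0$,*
$$\mathbb E{\sum}^{(k)}p\,h_k\lesssim r\epsilon^{-2}\log2\kappa,\qquad F_k:=\mathbb E{\sum}^{(k)}p\,2^{-k}h_k^2\lesssim r\epsilon^{-2}2^{-(k-k_0)/7}.$$

*Proof.* For a red row, put $\rho_k(a)=\ell(a,\Gamma_{k,c(a)})$. Under the conditioning above, Lemma 2.1 gives $\mathbb E(2^{-k}h_k(a))^2\lesssim\min\{\rho_k(a)/\epsilon^2,1\}^2$. Since $2^kp(a)=\mathbb P[g(a)=k]$, the two quantities are at most a constant times
$$\mathbb E\sum_{a\text{ red},\ g(a)=k}\min\{\rho_k(a)/\epsilon^2,1\}^j\qquad\text{for }j=1,2,\text{ respectively}.$$

We claim that replacing this sum by the sum over $S_k$ loses at most a factor 2. Fix the colors and times of all rows except $a$, and let $c$ be the class of $a$ determined by them. We may assume $2^{c+k}\le T$. Then $a$ is red of generation $k$ with probability at most $2^{c+k}/(2T)$. It is blue with time in $[2^{c+k-1},2^{c+k})$ with probability $2^{c+k-1}/(2T)$. In the second case the cores are unchanged, $a\in S_k$, and $\rho_k(a)$ has the same value as in the first case. This proves the claim. Now apply parts 1 and 2 of Lemma 3.4. ∎

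We compare processes $k$ and $k+1$ at equal base times, up to base time $T/2^{k+1}$. They perform the same openings and visits in the same order. Our potential is
$$\Delta_k=\delta(U_k^+,U_{k+1}^+)+\delta(U_k^-,U_{k+1}^-).$$

**Lemma 4.3.** *Let $\eta$ be sufficiently small. At the visit to $a$, put $h=h_k(a)$, $h'=h_{k+1}(a)$ and $p=p(a)$. The conditional expected change of $\Delta_k$ is at most*
$$\epsilon^2p\Big(-\frac\eta2\big(\sqrt h-\sqrt{h'}\big)^2+\mathrm O\big(2^{-k}(h^2+h'^2)\big)\Big).$$

*Proof.* Constants in this proof do not depend on $\eta$. For each sign, we use the notation of (2) and (3), with primes referring to process $k+1$.

Suppose first that one of the visits is saturated. Then $2^k\le\max\{h,h'\}\le2^{k+1}$, so it suffices to bound the expected change by $\mathrm O(\epsilon^2p2^k)$. If both are saturated, nothing changes. If only one is, say $z'=0$, then (3) is at most $(m-q)z+q^2z^2$. Since $m\le2q$ and $q\le\eta\epsilon h$, its expectation is $\mathrm O(\epsilon^2ph)$ by (7). The other case is symmetric.

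Now suppose that neither visit is saturated. Put $s=\eta\epsilon h$ and $s'=\eta\epsilon h'$. These are the sums of $q$ and of $q'$ over the two signs. Let $\mathcal J$ be the sum of $J$ over the two signs. By (2) and the Cauchy–Schwarz inequality,
$$\mathcal J\ge\frac{(s-s')^2}{s+s'}\ge\eta\epsilon\big(\sqrt h-\sqrt{h'}\big)^2.\tag{8}$$
Let $f(x)=x-\log(1+x)\ge0$ and $\bar z=(z+z')/2$. Then (3) equals $2m\bar z-qz-q'z'+R$, where
$$R=f(qz)+f(q'z')-2f(m\bar z).$$
By (7), the linear terms have total expectation $-\epsilon p\mathcal J$. We claim that for each sign,
$$\mathbb ER\lesssim\eta\epsilon p\mathcal J+\epsilon^2p2^{-k}h^2.\tag{9}$$
Together with (8), this proves the lemma for small $\eta$.

If $s'/s\notin[1/2,2]$, then $\mathcal J\ge(s+s')/9$. Also $R\le s^2z^2+s'^2z'^2$. Hence $\mathbb ER\le6\eta\epsilon p(s+s')$, which gives (9).

If $s'/s\in[1/2,2]$, put $\bar x=(qz+q'z')/2$. The numbers $qz$, $q'z'$, $\bar x$ and $m\bar z$ lie in $[-1/2,1/2]$. On this interval, $f''$ is bounded and $|f'(x)|\le2|x|$. Therefore
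$$R\lesssim(qz-q'z')^2+s(|z|+|z'|)\,|\bar x-m\bar z|.$$
We have $(q-q')^2\le3sJ$ by (2), and
$$qz-q'z'=q(z-z')+(q-q')z',\qquad\bar x-m\bar z=\tfrac12J\bar z+\tfrac14(q-q')(z-z').$$
It follows that
$$R\lesssim s^2(z-z')^2+sJ(z^2+z'^2).$$
By (7), the second term has expectation $\mathrm O(\eta\epsilon pJ)$.

For the first term, we use that the two processes share the level $y$. The function $h\mapsto(2/h)(1-y/h)_+$ is continuous, with derivative at most $2/h^2$ in absolute value. Both weights vanish for $y\ge2h$. So $\mathbb E(w-w')^2\lesssim p(h-h')^2/h^3$, and
$$s^2\,\mathbb E(z-z')^2\lesssim s^2p2^{-k}+\eta\epsilon p\frac{(s-s')^2}s\lesssim\epsilon^2p2^{-k}h^2+\eta\epsilon p\mathcal J.$$
This proves (9). ∎

**Lemma 4.4.** *The expected total change of $\Delta_k$ at openings is at most $\mathrm O(\Psi_k+\Psi_{k+1})$.*

*Proof.* Fix a sign and a class $c$ with $2^{c+k+1}\le T$. Let $U,U'$ be the two matrices before the opening, and let $Y=S_{k,c}\cup S_{k+1,c}$. Condition on $Y$ and on all randomness other than the times of its rows. This fixes $U$ and $U'$. By Lemma 3.1, each row of $Y$ lies in $S_{k,c}$ independently with probability $1/3$. Hence
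$$K=\epsilon2^{-k}G(S_{k,c})\qquad\text{and}\qquad K'=\epsilon2^{-k-1}G(S_{k+1,c})$$
have the same mean $\bar K$. Put $\Phi=\epsilon4^{-k}G(B_c)$. The new matrices are $\widehat U=U+\Phi+K$ and $\widehat U'=U'+\Phi/4+K'$.

In the coordinates given by the basis rows, $\Phi$ adds the same separate diagonal block to $U$ and $U'$. Thus
$$\delta(U+\Phi+\bar K,U'+\Phi+\bar K)\le\delta(U+\Phi,U'+\Phi)=\delta(U,U').$$
Apply monotonicity and Jensen's inequality to the first term of $\delta(\widehat U,\widehat U')$. We obtain $\mathbb E\,\delta(\widehat U,\widehat U')\le\delta(U,U')+E_1+E_2+E_3$, where
$$\begin{aligned}
E_1&=\log\operatorname{Det}(U+\Phi+\bar K)-\mathbb E\log\operatorname{Det}(U+\Phi+K),\\
E_2&=\log\operatorname{Det}(U'+\Phi+\bar K)-\mathbb E\log\operatorname{Det}(U'+\Phi+K'),\\
E_3&=\mathbb E\big[\log\operatorname{Det}(\widehat U'+3\Phi/4)-\log\operatorname{Det}\widehat U'\big].
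\end{aligned}$$

By concavity, $E_3\le3\epsilon4^{-k-1}\,\mathbb E\sum_{b\in B_c}\ell(b,\widehat U')$. Lemma 2.1 then gives $\mathbb EE_3\le3\,\mathbb E\sum_{b\in B_c}\tau_{k+1}(b)$.

To bound $E_1$, let $\zeta_a$ be the coefficient of $a\in Y$ in $K$, and let $\bar\zeta=\epsilon2^{-k}/3$ be its mean. Replace the $\zeta_a$ by $\bar\zeta$ one at a time. At the step for $a$, let $M$ be the current matrix without $a$, and put $x=\bar\zeta\ell(a,M)$. Given $M$, this step contributes
$$\log(1+x)-\mathbb E\log(1+x\zeta_a/\bar\zeta)\le\min\{\log(1+x),\,3x^2/2\}\lesssim\log(1+x^2).$$
Since $M\succeq(\widehat U-\zeta_aaa^\top)/3$, we have
$$x\le x_a:=\epsilon2^{-k}\ell(a,\widehat U-\zeta_aaa^\top).$$
The variable $x_a$ is independent of $\zeta_a$. Therefore $E_1\lesssim\mathbb E\sum_{a\in S_{k,c}}\log(1+x_a^2)$.

Now condition instead on the colors, the blue times and the red base times. Apply Lemma 2.1 with $a$ omitted from the last addition. It gives $\mathbb Ex_a^2\le\rho_k(a)^2$ for $a\in S_{k,c}$. By Jensen's inequality,
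$$\mathbb EE_1\lesssim\mathbb E\sum_{a\in S_{k,c}}\log(1+\rho_k(a)^2).$$
The same argument bounds $E_2$, with $k+1$ in place of $k$ and $2/3$ in place of $1/3$. Summing over $c$ and both signs finishes the proof. ∎

#### 4.2.3 Approximation size

**Lemma 4.5.** *Algorithm 1 selects $\mathrm O(r\epsilon^{-2}\log2\kappa)$ rows in expectation.*

*Proof.* Put $N=\lceil\epsilon^{-2}\rceil$, and condition on the sequence of early rows. Step 2 selects at most $Nr$ rows. Let $Q$ be the set of the remaining early rows. For $a\in Q$, let $G_a$ be the sum of the outer products of all early rows up to and including $a$. By Lemma 2.1, $a$ is selected with probability $\mathrm O(\epsilon^{-2}\ell(a,G_a))$.

When $a$ arrives, it lies in the span of each independent set $I_j$, and
$$G_a=\frac1N\sum_{j=1}^N\big(N\,G(I_j)+G(\text{rows of }Q\text{ up to }a)\big).$$
Convexity of $\ell$, inequality (1) and Lemma 2.2 give
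$$\sum_{a\in Q}\ell(a,G_a)\le r\log(1+\lambda/N)+\kappa^2|Q|/\lambda.$$
Take $\lambda=\kappa^22^{k_0}\le2\kappa^{10}N$, and use $\mathbb E|Q|\lesssim2^{k_0}r$ from Lemma 3.2. ∎

*Proof of Theorem 1.1.* Running the algorithm with $\epsilon/3$ gives part 1 by Lemma 4.1. For part 2, by Lemma 4.5, it remains to count the rows selected by Algorithm 2.

The expected number selected in step 3 is
$$\sum_k\mathbb E{\sum}^{(k)}p\,2^k\,\mathbf 1[h_k=2^k]\le\sum_kF_k\lesssim r\epsilon^{-2}.$$

The expected number selected in step 2 is $\mathbb E\sum^{(k_0)}p\max_kh_k$. The potential $\Delta_k$ starts at zero and is nonnegative. Summing its expected changes with Lemmas 4.3 and 4.4 gives
$$\mathcal H_k^2:=\mathbb E{\sum}^{(k+1)}p\big(\sqrt{h_{k+1}}-\sqrt{h_k}\big)^2\lesssim\epsilon^{-2}(\Psi_k+\Psi_{k+1})+F_k+F_{k+1}.$$
By Lemmas 3.4 and 4.2,
$$\mathcal H_k^2\lesssim r\epsilon^{-2}\big(k2^{-k/14}+2^{-(k-k_0)/7}\big).$$
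For each row, $\max_k\sqrt{h_k}\le\sqrt{h_{k_0}}+\sum_k|\sqrt{h_{k+1}}-\sqrt{h_k}|$. Minkowski's inequality and Lemma 4.2 therefore give
$$\Big(\mathbb E{\sum}^{(k_0)}p\max_kh_k\Big)^{1/2}\le\Big(\mathbb E{\sum}^{(k_0)}p\,h_{k_0}\Big)^{1/2}+\sum_{k\ge k_0}\mathcal H_k\lesssim\big(r\epsilon^{-2}\log2\kappa\big)^{1/2}.$$
The same bounds hold for the copy with the colors exchanged. ∎

## 5 Lower bounds with arbitrary reweighting

Both parts of Theorem 1.3 use the following estimate. We merge parallel edges, and write $w_G(e)$ for the total weight on a vertex pair $e$. We write $L_G[B]$ for the principal submatrix of the Laplacian on a vertex set $B$.

**Lemma 5.1.** *Let $H$ be a $(1\pm\epsilon)$-sparsifier of $G$, and let $E'$ be a set of pairs inside $B$. The number of pairs in $E'$ with positive weight in $H$ is at least*
$$\frac{w_H(E')^2}{2\sum_{e\subseteq B}w_G(e)^2+\epsilon^2\|L_G[B]\|_F^2}.$$

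*Proof.* We can write $(L_H-L_G)[B]=L_G[B]^{1/2}E\,L_G[B]^{1/2}$ with $\|E\|_2\le\epsilon$. So its Frobenius norm is at most $\epsilon\|L_G[B]\|_F$. Comparing off-diagonal entries shows that $\sum_{e\subseteq B}w_H(e)^2$ is at most the denominator. Now apply the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 1.3.* **Part 1.** By leaving vertices isolated, we may assume that $d$ is a power of two with $\epsilon^2d\ge2$. Insert the edges of the complete graph in stages. After stage $l$, the graph consists of disjoint cliques on the dyadic intervals of size $h=2^l$.

In each such clique $B$, the edges $E'$ of stage $l$ form a cut of weight $h^2/4$. A sparsifier $H$ of this prefix therefore has $w_H(E')\ge h^2/8$. The denominator in Lemma 5.1 is $\mathrm O(h^2+\epsilon^2h^3)$. For $h\ge\epsilon^{-2}$, the sparsifier thus uses $\Omega(h\epsilon^{-2})$ edges of $E'$. Each of these $\Omega(\log(\epsilon^2d))$ stages contributes $\Omega(d\epsilon^{-2})$ different edges to the cover.

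**Part 2.** Put
$$h=\lceil\epsilon^{-2}\rceil\ge4,\qquad K=h^6,\qquad q=\Big\lfloor\frac d{2h}\Big\rfloor,\qquad L=\min\Big\{q,\ 1+\Big\lfloor\frac{\log W}{2\log K}\Big\rfloor\Big\}.$$
Take $q$ left groups and $q$ right groups of $h$ vertices each, indexed by $\mathbb Z_q$. For $1\le l\le L$, layer $l$ joins every vertex of left group $i$ to every vertex of right group $i+l$ by $K^{L-l}$ parallel edges of weight $K^{2l}$. The weight ratio is at most $W$.

Give the edges independent uniform times in $[0,1]$. Fix $l$, consider the prefix $G$ up to time $K^{l-L}$, and divide all weights by $K^{2l}$. Let $B$ be the union of left group $i$ and right group $i+l$. All edges inside $B$ belong to layer $l$.

Every other layer has at most $2h^2$ pairs meeting $B$. The expected number of edges of higher layers meeting $B$ is therefore at most $2h^2/(K-1)<0.01$. The same bound holds for the expected total weight of the edges of lower layers meeting $B$. The $h^2$ multiplicities inside $B$ are independent, with mean 1 and variance at most 1. By the inequalities of Markov and Chebyshev, the following hold together with probability at least $1/2$:

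- the weight leaving $B$ is at most 1;
- the weight inside $B$ is at least $h^2/2$;
- $\sum_{e\subseteq B}w_G(e)^2\lesssim h^2$ and $\|L_G[B]\|_F^2\lesssim h^3$.

A sparsifier preserves the degrees and the cut of $B$ within a factor $1\pm\epsilon$. On this event, it must therefore put weight $\Omega(h^2)$ inside $B$. By Lemma 5.1, it uses $\Omega(h^2)$ edges there. These edges are different for different pairs $(l,i)$. The smallest cover thus has expected size $\Omega(Lqh^2)=\Omega(Ld\epsilon^{-2})$, as claimed. ∎
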